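# GEOMETRIC OBSTRUCTIONS TO QUADRATIC GROWTH IN BANG-BANG CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when quadratic growth in $L^1(\Omega)$ is possible for distributed bang-bang control of a semilinear elliptic Dirichlet problem with uniformly separated control bounds. In two dimensions, for bounded data and Lipschitz coefficients, quadratic growth forces the gradient of the adjoint state to be nonzero on the switching set, and this set cannot reach a smooth part of the boundary. The first conclusion fails in three dimensions, for unbounded data, and for every weaker growth rate. For the Laplacian and bounded data, we determine the best possible growth on every polygon. At distance $s$ from the control it is of order $s^2/\log\log(1/s)$ on a rectangle, and the same holds on a three-dimensional box. Finally, we construct a Lipschitz domain on which, for the Laplacian, quadratic growth fails for all data in $L^p(\Omega)$, $p>n/2$.

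**Key words.** bang-bang control, quadratic growth, structural assumption, switching set, torsion function

**AMS subject classifications.** 49K20, 49K30, 35J61

## 1. Introduction.

This paper identifies limits that no sufficient optimality condition for bang-bang controls can overcome. We consider the problem

$$(P)\qquad \text{minimize } J(u):=\int_\Omega L(x,y_u(x))\,dx\quad\text{over }\ \mathcal U_{\rm ad}:=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},$$

where $\operatorname{ess\,inf}(\beta-\alpha)>0$ and $y_u$ solves

$$Ay+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma:=\partial\Omega. \tag{1.1}$$

Let $\bar u$ be a stationary control with adjoint state $\bar\varphi$. Casas, Wachsmuth, and Wachsmuth [3] proved that the structural assumption

$$\exists K>0:\quad |\{|\bar\varphi|\le\varepsilon\}|\le K\varepsilon\quad\forall\varepsilon>0, \tag{1.2}$$

combined with a weak condition on $J''(\bar u)$, yields

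$$\exists c>0:\quad J(u)\ge J(\bar u)+c\,\|u-\bar u\|_{L^1(\Omega)}^2\quad\text{for all }u\in\mathcal U_{\rm ad}\text{ near }\bar u\text{ in }L^1(\Omega). \tag{1.3}$$

Their theorem is stated for all bounded Lipschitz domains in dimension $n\le3$. In it, (1.2) replaces the requirement, familiar from ordinary differential equations [10, 15], that the switching function have a nonzero derivative at its zeros.

The condition on $J''(\bar u)$ was relaxed in [4], and no-gap conditions followed in [6, 19]. The explicit condition in [6] presupposes $\nabla\bar\varphi\ne0$ on the zero set of $\bar\varphi$. Imposed on $\bar\Omega$, this is also the usual way to verify (1.2); see [7]. Joint growth conditions on $J'(\bar u)$ and $J''(\bar u)$ are used in [8], and growth measured in the state is studied in [2, 11].

Less is known about what (1.3) requires. By [4, Theorem 2.1] the control must be bang-bang. Conversely, strict bang-bang minimizers have some growth rate [9]. It is also familiar that particular adjoint states, such as products of sines on a square, narrowly miss (1.2). We show that such failures cannot be avoided by choosing other data or by assuming more about $J''(\bar u)$.

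We call the data *bounded* if $\partial_yL(\cdot,0)\in L^\infty(\Omega)$. For the tracking integrand $L=\frac12(y-y_d)^2$ this means $y_d\in L^\infty(\Omega)$.

Our first main result, Theorem 3.1, concerns $n=2$, bounded data, and Lipschitz coefficients. It states that (1.3) alone implies $\nabla\bar\varphi\ne0$ at every switching point of $\bar u$. If $\Gamma$ is of class $C^{1,\gamma}$, the switching set consists of finitely many disjoint closed $C^1$ curves inside $\Omega$. Thus the classical nondegeneracy of the switches is a *necessary* condition in the plane. As a consequence, (1.3) fails for an open set of targets on the disc (Corollary 3.6). Three examples show that the dimension, the boundedness of the data, and the quadratic rate are all needed.

Our second main result, Theorem 4.1, treats $A=-\Delta$ on a polygon with smallest angle $\theta$. The best growth that bounded data can produce at $L^1$ distance $s$ has the order

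$$s^2\ \text{ if }\theta>\frac\pi2,\qquad \frac{s^2}{\log\log(1/s)}\ \text{ if }\theta=\frac\pi2,\qquad \frac{s^2}{\log(1/s)}\ \text{ if }\theta<\frac\pi2 .$$

The middle rate also applies to boxes in $\mathbb R^3$. Hence, for the Laplacian with bounded data, *neither* (1.2) *nor* (1.3) *ever holds on a triangle, a quadrilateral, or a cube*. Theorem 4.4 gives a planar domain with Lipschitz constant $1$ on which this remains true for all the unbounded data admitted in [3]. No planar domain with a smaller Lipschitz constant has this property.

The proof of Theorem 3.1 combines two classical ideas. One is Talenti's level set inequality [17]. The other is the divergence of $\int_0 dr/(r\log(1/r))$, which underlies Yudovich's theory of planar flows with bounded vorticity [20]. The closest earlier work to section 4 is [1], which studies the integrability of negative powers of the torsion function, in particular of powers between $-1$ and $0$ on polygons. Here we need the endpoint behavior.

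## 2. The growth function.

### 2.1. Preliminary results.

The functions $a,L:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$. We assume the following throughout.

**(A1)** $a(\cdot,0)\in L^p(\Omega)$ for some $p>n/2$, and $\partial_ya\ge0$. Both $\partial_ya$ and $\partial_y^2a$ are bounded on $\Omega\times[-M,M]$ for each $M$.

**(A2)** $L(\cdot,0)\in L^1(\Omega)$, and $\partial_yL(\cdot,0)\in L^{\bar p}(\Omega)$ for some $\bar p\in(n/2,\infty]$. The function $\partial_y^2L$ is bounded on $\Omega\times[-M,M]$ for each $M$.

**(A3)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The operator $Ay=-\sum\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with bounded coefficients. The bounds $\alpha,\beta\in L^\infty(\Omega)$ satisfy $\beta-\alpha\ge2\delta$ for a constant $\delta>0$.

For $n\in\{2,3\}$ these conditions follow from those of [3], except for the separation of the bounds. Bounded data correspond to $\bar p=\infty$.

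We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $f\asymp h$ if $ch\le f\le Ch$ with positive constants. By $G$ and $G^*$ we denote the solution operators of the homogeneous Dirichlet problems for $A$ and $A^*$.

The states $y_u$, $u\in\mathcal U_{\rm ad}$, are uniformly bounded in $C(\bar\Omega)$. Given $\bar u\in\mathcal U_{\rm ad}$ with state $\bar y$, its adjoint state $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ solves

$$A^*\bar\varphi+\partial_ya(\cdot,\bar y)\,\bar\varphi=\partial_yL(\cdot,\bar y). \tag{2.1}$$

Every local minimizer is *stationary*, which means

$$\bar u=\alpha\ \text{ a.e. on }\{\bar\varphi>0\},\qquad \bar u=\beta\ \text{ a.e. on }\{\bar\varphi<0\}. \tag{2.2}$$

These facts can be found in [18, Chapter 4].

For a measurable set $S\subset\Omega$, let $v_S:=\delta\chi_S$ where $\bar u\le(\alpha+\beta)/2$, and $v_S:=-\delta\chi_S$ elsewhere. Then $\bar u+v_S\in\mathcal U_{\rm ad}$ and $\|v_S\|_1=\delta|S|$.

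**DEFINITION 2.1.** *The growth function of $J$ at $\bar u\in\mathcal U_{\rm ad}$ is*

$$g(s):=\inf\{J(u)-J(\bar u):u\in\mathcal U_{\rm ad},\ \|u-\bar u\|_1=s\},\qquad 0<s\le\delta|\Omega|.$$

Condition (1.3) says that $\liminf_{s\searrow0}g(s)/s^2>0$. In section 3 we only need the weaker condition

$$\limsup_{s\searrow0}\ g(s)/s^2>0. \tag{2.3}$$

**LEMMA 2.2.** *Let $1/q+1/\bar p=1$. There are $C,\sigma>0$ such that, for all $u\in\mathcal U_{\rm ad}$ and $v:=u-\bar u$,*

$$|J(u)-J(\bar u)|+\int_\Omega|\bar\varphi||v|\,dx\le C\,\big\|G|v|\big\|_q. \tag{2.4}$$

*Suppose in addition that $v$ vanishes outside $B_\rho(x_0)$, where $x_0\in\bar\Omega$, and that $x_0\in\Gamma$ or $\int_\Omega v\,dx=0$. Then*

$$J(u)-J(\bar u)\le\int_\Omega|\bar\varphi||v|\,dx+C\rho^{2\sigma}\|v\|_1^2. \tag{2.5}$$

*Proof.* The difference $e:=y_u-\bar y$ solves $Ae+be=v$, where $b:=\int_0^1\partial_ya(\cdot,\bar y+te)\,dt$ satisfies $0\le b\le C$. By (A2), there is $f\in L^{\bar p}(\Omega)$ that bounds $|\partial_yL(\cdot,y)|$ for all $y$ in an interval containing the ranges of all states. The comparison principle gives $|e|\le G|v|$ and $|\bar\varphi|\le G^*f$. So each term on the left of (2.4) is at most $\int_\Omega f\,G|v|\,dx$, and Hölder's inequality proves (2.4).

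Next, $(A+b)(e-Gv)=-b\,Gv$, whence $\|e\|_2\le C\|Gv\|_2$. Testing (2.1) with $e$ yields

$$\int_\Omega\partial_yL(\cdot,\bar y)\,e\,dx=\int_\Omega\bar\varphi v\,dx+\int_\Omega(\partial_ya(\cdot,\bar y)-b)\,e\,\bar\varphi\,dx .$$

Since $|\partial_ya(\cdot,\bar y)-b|\le C|e|$, a Taylor expansion of $L$ shows

$$\Big|J(u)-J(\bar u)-\int_\Omega\bar\varphi v\,dx\Big|\le C\|Gv\|_2^2 .$$

As $n\le3$ and $\Omega$ is Lipschitz, $G^*$ maps $L^2(\Omega)$ boundedly into $C^{0,\sigma}(\bar\Omega)$ for some $\sigma>0$; see [12, Theorem 8.29]. In both cases allowed for (2.5), every $h\in L^2(\Omega)$ satisfies

$$\int_\Omega h\,Gv\,dx=\int_\Omega\big(G^*h-(G^*h)(x_0)\big)\,v\,dx\le C\rho^\sigma\|h\|_2\|v\|_1 .$$

Thus $\|Gv\|_2\le C\rho^\sigma\|v\|_1$, and (2.5) follows. □

### 2.2. Growth and sublevel sets of the adjoint state.

The failure of (1.2) does not by itself exclude (1.3), because the second-order term may supply the growth. By (2.5), it cannot do so near the boundary, or where the control can be moved in both directions.

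**DEFINITION 2.3.** *A measurable set $E\subset\Omega$ is thick at $x_0\in\bar\Omega$ if*

$$\lim_{\varepsilon\searrow0}\ \varepsilon^{-1}\big|E\cap B_\rho(x_0)\cap\{|\bar\varphi|\le\varepsilon\}\big|=\infty\qquad\forall\rho>0 .$$

**PROPOSITION 2.4.** *Let $\bar u$ be stationary and satisfy* (2.3). *Then:*

1. *$\bar u$ is bang-bang.*
2. *$\Omega$ is not thick at any point of $\Gamma$.*
3. *There is no point at which both $\{\bar u=\alpha\}$ and $\{\bar u=\beta\}$ are thick.*

*Proof.* Suppose that one of the statements fails, and let $\eta,\rho>0$ be arbitrary. We show that $g(s)\le(\eta+C\rho^{2\sigma})s^2$ for all small $s$, which contradicts (2.3).

If (1) fails, then for some $t>0$ there is a set $E$ of positive measure, contained in a ball of radius $\rho$ centered in $\Omega$, on which $\alpha+t\le\bar u\le\beta-t$. By (2.2), $\bar\varphi=0$ a.e. on $E$. We split $E$ into two parts of equal measure and apply (2.5) with $v=\pm s/|E|$ on these parts.

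If (2) or (3) fails at $x_0$, then for all small $s$ there is a set $S\subset B_\rho(x_0)\cap\{|\bar\varphi|\le\eta s\}$ with $|S|=s/\delta$. In case (3) we take half of $S$ from $\{\bar u=\alpha\}$ and half from $\{\bar u=\beta\}$, so that $\int_\Omega v_S\,dx=0$. Now we apply (2.5) to $v_S$. □

All lower bounds for $g$ will come from the next lemma, which uses the argument of [3, Proposition 2.7].

**LEMMA 2.5.** *Let $\varphi\in H_0^1(\Omega)$ satisfy $\Delta\varphi\in L^p(\Omega)$ with $2\le p\le\infty$, and $\varphi\ne0$ a.e. Set*

$$A=-\Delta,\quad a=0,\quad\beta=-\alpha=1,\quad\bar u=-\operatorname{sign}\varphi,\quad y_d=G\bar u+\Delta\varphi,\quad L=\tfrac12(y-y_d)^2 .$$

*Then $y_d\in L^p(\Omega)$, and $\bar u$ is the unique solution of* (P), *with adjoint state $\varphi$. Moreover,*

$$|\{|\varphi|\le\varepsilon\}|\le s/4\quad\Longrightarrow\quad g(s)\ge\varepsilon s/2. \tag{2.6}$$

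*In particular,* (1.2) *implies* (1.3) *for this problem.*

*Proof.* We have $-\Delta\varphi=\bar y-y_d$. For $v=u-\bar u$ with $\|v\|_1=s$, the bound $|v|\le2$ gives

$$J(u)-J(\bar u)=\int_\Omega|\varphi||v|\,dx+\tfrac12\|Gv\|_2^2\ge\varepsilon\big(s-2|\{|\varphi|\le\varepsilon\}|\big).\qquad\square$$

*Remark 2.6.* The linearized state $z_v$ satisfies $\|z_v\|_2\le C\|Gv\|_2$, by the argument used for $e$ above. Hence $|J''(\bar u)v^2|\le C\|Gv\|_2^2\le C\|G|v|\|_q$ for $v\in\mathcal U_{\rm ad}-\bar u$. So Lemma 2.2 remains true with $J'(\bar u)v+J''(\bar u)v^2$ in place of $J(u)-J(\bar u)$. The obstructions below therefore also apply to joint conditions of the form $J'(\bar u)v+J''(\bar u)v^2\ge c\|v\|_1^2$, as in [8].

## 3. The switching set in two dimensions.

### 3.1. Necessity of a nonzero gradient.

The *switching set* $\Sigma$ of a bang-bang control $\bar u$ consists of all $x\in\Omega$ such that both $\{\bar u=\alpha\}$ and $\{\bar u=\beta\}$ have positive measure in every ball around $x$. It is relatively closed in $\Omega$. In subsections 3.1 and 3.2 we add the following assumption.

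**(B)** $n=2$, the data are bounded, and the coefficients $a_{ij}$ are Lipschitz continuous.

We call $x_0\in\Gamma$ *smooth* if $\Gamma$ is of class $C^{1,\gamma}$ near $x_0$ for some $\gamma\in(0,1)$. Under (B) we have $A^*\bar\varphi\in L^\infty(\Omega)$. Hence $\bar\varphi$ is continuously differentiable in $\Omega$ and up to the smooth boundary points [12, section 8.11].

**THEOREM 3.1.** *Assume* (B). *Let $\bar u$ be stationary and satisfy* (2.3), *as is the case under* (1.3). *Then $\bar u$ is bang-bang, and the following statements hold:*

1. *$\Sigma=\{x\in\Omega:\bar\varphi(x)=0,\ \nabla\bar\varphi(x)\ne0\}$.*
2. *At every smooth point $x_0\in\Gamma$ we have $\nabla\bar\varphi(x_0)\ne0$ and $x_0\notin\bar\Sigma$.*
3. *If all points of $\Gamma$ are smooth, then $\Sigma$ is a finite, possibly empty, union of disjoint $C^1$ Jordan curves in $\Omega$, and $\min_{\Sigma\cup\Gamma}|\nabla\bar\varphi|>0$.*

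The theorem does not assume (1.2), and the zero set of $\bar\varphi$ may have positive measure. We prepare the proof with two lemmas. The first is the planar case of Talenti's inequality [17].

**LEMMA 3.2.** *Let $U\subset\mathbb R^2$ be open and bounded, and let $\psi$ be of class $C^1$ near $\bar U$ with $|\Delta\psi|\le M$. If $\max_{\partial U}\psi\le t_1<t_2\le\max_{\bar U}\psi$, then*

$$M\,|U\cap\{t_1<\psi<t_2\}|\ge4\pi(t_2-t_1).$$

*Proof.* Set $\mu(t):=|U\cap\{\psi>t\}|$, which is positive for $t<t_2$. For $t_1<t<t+h<t_2$, the function $T:=\min\{(\psi-t)^+,h\}$ has compact support in $U$. Testing with $T$ gives $\int_U|\nabla T|^2\le Mh\mu(t)$. The isoperimetric Sobolev inequality and the Cauchy–Schwarz inequality yield

$$4\pi h^2\mu(t+h)\le4\pi\int_UT^2\le\Big(\int_U|\nabla T|\Big)^2\le\big(\mu(t)-\mu(t+h)\big)\,Mh\mu(t).$$

Dividing by $h^2$ and letting $h\searrow0$, we get $-M\mu'\ge4\pi$ a.e. in $(t_1,t_2)$. Since $\mu$ is nonincreasing, integration proves the claim. □

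We also need a standard gradient estimate. Suppose that $\psi\in H^1(B_R)$ satisfies $|\Delta\psi|\le C|x|^{-\kappa}$ in a disc $B_R\subset\mathbb R^2$, with $0\le\kappa<1$. Then $\psi$ is the sum of a harmonic function and a logarithmic potential. For small $|x|$ this gives

$$|\nabla\psi(x)-\nabla\psi(0)|\le C|x|+C\int_{B_R}\frac{|x|\,d\xi}{|\xi|^{1+\kappa}|x-\xi|}\le\begin{cases}C|x|\log(1/|x|)&\text{if }\kappa=0,\\ C|x|^{1-\kappa}&\text{if }0<\kappa<1.\end{cases} \tag{3.1}$$

**LEMMA 3.3.** *Let $\psi$ be of class $C^1$ near $0\in\mathbb R^2$, with $|\Delta\psi|\le M$, $\psi(0)=0$, and $\nabla\psi(0)=0$. Suppose that every punctured neighborhood of $0$ meets both $\{\psi>0\}$ and $\{\psi\le0\}$. Then, for all small $\rho>0$,*

$$\lim_{\varepsilon\searrow0}\ \varepsilon^{-1}|B_\rho\cap\{0<\psi\le\varepsilon\}|=\infty .$$

*Proof.* We may take $M>0$, and we distinguish three cases.

*Case 1: $\psi\le0$ on $\partial B_r$ for arbitrarily small $r$.* Then $B_\rho$ contains infinitely many disjoint annuli $U_j$ with $\psi\le0$ on $\partial U_j$ and $\max_{\bar U_j}\psi>0$. Fix $N$. For small $\varepsilon$, Lemma 3.2 applies in $U_1,\dots,U_N$ with $t_1=0$ and $t_2=\varepsilon$. The lower limit in question is therefore at least $4\pi N/M$, and $N$ is arbitrary.

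*Case 2: $\psi>0$ on $\partial B_r$ for arbitrarily small $r$.* Now there are infinitely many disjoint annuli with $\psi>0$ on $\partial U_j$ and $\min_{\bar U_j}\psi\le0$. We argue as in Case 1, applying Lemma 3.2 to $-\psi$ with $t_1=-\varepsilon$ and $t_2=0$.

*Case 3: neither of the above holds.* Then there is a small $r_0\in(0,\rho)$ such that, for all $r<r_0$, the circle $\partial B_r$ contains a zero of $\psi$ and $m(r):=\max_{\partial B_r}\psi>0$. By (3.1), the set $\partial B_r\cap\{0<\psi\le\varepsilon\}$ has length at least

$$\frac{\min\{\varepsilon,m(r)\}}{Cr\log(1/r)} .$$

We integrate in $r$ and use Fatou's lemma to obtain

$$\liminf_{\varepsilon\searrow0}\ \varepsilon^{-1}|B_\rho\cap\{0<\psi\le\varepsilon\}|\ge\int_0^{r_0}\frac{dr}{Cr\log(1/r)}=\infty.\qquad\square$$

We now transfer this lemma to adjoint states.

**PROPOSITION 3.4.** *Assume* (B). *Let $x_0$ be an interior point or a smooth boundary point with $\bar\varphi(x_0)=0$ and $\nabla\bar\varphi(x_0)=0$.*

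1. *If $x_0\in\Omega$ and every punctured neighborhood of $x_0$ meets both $\{\bar\varphi>0\}$ and $\{\bar\varphi\le0\}$, then $\{\bar\varphi>0\}$ is thick at $x_0$. The same holds with $-\bar\varphi$ in place of $\bar\varphi$.*
2. *If $x_0\in\Gamma$, then $\Omega$ is thick at $x_0$.*

*Proof.* The conditions on $\bar\varphi$ and the conclusions are invariant under local $C^1$ diffeomorphisms. We first reduce to the Laplacian.

Let $\mathsf A$ be the symmetric part of $(a_{ij})$, extended as a Lipschitz function to a neighborhood of $x_0$. The antisymmetric part contributes a first-order term with bounded coefficients to $A^*$. Since $\nabla\bar\varphi$ is bounded near $x_0$, so is $\operatorname{div}(\mathsf A\nabla\bar\varphi)$.

By the existence of isothermal coordinates for Hölder continuous metrics [5], there is a local $C^{1,\gamma}$ diffeomorphism $\Phi$ with $\Phi(x_0)=0$ and

$$\frac{D\Phi\,\mathsf A\,D\Phi^\top}{|\det D\Phi|}=\sqrt{\det\mathsf A}\ I .$$

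Put $\psi:=\bar\varphi\circ\Phi^{-1}$ and $k:=\sqrt{\det\mathsf A}\circ\Phi^{-1}$. Then $\operatorname{div}(k\nabla\psi)$ is bounded. As $k$ is positive and Lipschitz, $\Delta\psi$ is bounded as well. Statement (1) now follows from Lemma 3.3.

For (2), we also flatten the boundary conformally. Near $0$, the transformed domain coincides with a $C^{1,\gamma}$ Jordan domain. The Riemann map of such a domain extends to a $C^1$ diffeomorphism of the closures [16, Theorem 3.5]. We may thus assume that $\psi$ is $C^1$ on a closed upper half-disc, vanishes on the diameter, and has a bounded Laplacian. Its odd extension is $C^1$ and has a bounded Laplacian in the full disc.

If $\psi$ vanishes near $0$, the claim is trivial. Otherwise, by oddness, Lemma 3.3 applies. The measure of $B_\rho\cap\{0<\psi\le\varepsilon\}$ equals that of $\{0<|\psi|\le\varepsilon\}$ in the upper half of $B_\rho$, and (2) follows. □

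*Proof of Theorem 3.1.* The control is bang-bang by Proposition 2.4.

(1) By (2.2), every zero of $\bar\varphi$ with nonzero gradient belongs to $\Sigma$, and $\bar\varphi=0$ on $\Sigma$. Suppose that $x_0\in\Sigma$ and $\nabla\bar\varphi(x_0)=0$. We claim that $\{\bar u=\alpha\}$ is thick at $x_0$.

This is obvious if $\{\bar u=\alpha\}\cap\{\bar\varphi=0\}$ has positive measure in every ball around $x_0$. Otherwise $\{\bar\varphi>0\}$ has positive measure in every such ball, because $x_0\in\Sigma$ and $\bar\varphi\ge0$ a.e. on $\{\bar u=\alpha\}$. So does $\{\bar\varphi\le0\}$, which contains $\{\bar u=\beta\}$ up to a null set. By Proposition 3.4(1), $\{\bar\varphi>0\}$ is thick at $x_0$, and (2.2) proves the claim.

By symmetry, $\{\bar u=\beta\}$ is thick at $x_0$ too. This contradicts Proposition 2.4(3).

(2) Propositions 2.4(2) and 3.4(2) give $\nabla\bar\varphi(x_0)\ne0$. Since $\bar\varphi=0$ on $\Gamma$, the function $\bar\varphi$ has a strict sign in $\Omega$ near $x_0$. Hence $x_0\notin\bar\Sigma$.

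(3) By (1) and the implicit function theorem, $\Sigma$ is a one-dimensional $C^1$ submanifold without boundary. By (2) it is compact. Both assertions follow. □

### 3.2. Two consequences.

By [7], condition (1.2) holds if $\bar\varphi\in C^1(\bar\Omega)$ has no zero at which the gradient vanishes. In the plane, this criterion is necessary up to finitely many points.

**COROLLARY 3.5.** *Assume* (B) *and* (1.2), *and let all points of $\Gamma$ be smooth. Then the set $\{x\in\bar\Omega:\bar\varphi(x)=0,\ \nabla\bar\varphi(x)=0\}$ is finite. Its elements lie in $\Omega$ and are isolated zeros of $\bar\varphi$.*

*Proof.* Under (1.2), no set is thick at any point, and $\bar\varphi\ne0$ a.e. Proposition 3.4(2) excludes boundary points. At a nonisolated interior zero with vanishing gradient, Proposition 3.4(1) would apply to $\bar\varphi$ or to $-\bar\varphi$. So the set is discrete. Being compact, it is finite. □

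Exceptional points do occur, as $\varphi=(1-|x|^2)|x|^2$ on the unit disc shows. Next, we see that quadratic growth is not generic among bounded targets, even for a convex problem on a smooth domain.

**COROLLARY 3.6.** *Let $\Omega$ be the unit disc, $A=-\Delta$, $a=0$, $\beta=-\alpha=1$, and $L=\frac12(y-y_d)^2$. Suppose that $y_d\in L^\infty(\Omega)$ satisfies*

$$\int_\Omega x_1y_d\,dx>\Big|\int_\Omega y_d\,dx\Big|+\frac\pi8 .$$

*Then the solution of* (P) *satisfies neither* (1.2) *nor* (1.3).

*Proof.* The functions $h_\pm:=1\pm x_1$ are harmonic and nonnegative, and Green's formula gives

$$\int_\Gamma h_\pm\,\partial_\nu\bar\varphi=\int_\Omega h_\pm(y_d-\bar y)\,dx .$$

From $|\bar y|\le(1-|x|^2)/4$ we get $|\int_\Omega h_\pm\bar y\,dx|\le\pi/8$. The right-hand side is thus positive for $h_+$ and negative for $h_-$. Hence $\partial_\nu\bar\varphi$ changes sign and has a zero on $\Gamma$. By Proposition 3.4(2), $\Omega$ is thick at that point. This excludes (1.2), and Proposition 2.4(2) excludes (1.3). □

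### 3.3. Sharpness.

We close this section with three examples in which $\nabla\bar\varphi$ vanishes at a switching point. In each of them we prescribe $\varphi$ and take the problem provided by Lemma 2.5. Away from the zeros at which $\nabla\varphi$ vanishes, the bound in (1.2) follows from the implicit function theorem.

*Example 1 (unbounded data).* On the unit disc, with polar coordinates $(r,\vartheta)$, let

$$\psi:=x_1x_2+r^4,\qquad\varphi:=(1-r^2)\,\psi\,\log^2(2/r).$$

We have $\psi=O(r^2)$, $\nabla\psi=O(r)$, and $\Delta\psi=16r^2$. It follows that $|\Delta\varphi|\le C\log(2/r)$, so $y_d\in L^p(\Omega)$ for all $p<\infty$.

The zero set of $\varphi$ consists of $\Gamma$ and the lemniscate $r^2=-\frac12\sin2\vartheta$. On this set, $\nabla\varphi$ vanishes only at the origin. For $r\le\frac12$, the set of angles with $|\frac12\sin2\vartheta+r^2|\le t$ has measure at most $Ct$. Therefore

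$$|B_{1/2}\cap\{|\varphi|\le\varepsilon\}|\le C\varepsilon\int_0^{1/2}\frac{dr}{r\log^2(2/r)}\le C\varepsilon .$$

Thus (1.2) and (1.3) hold, although $\Sigma$ crosses itself.

*Example 2 (any weaker growth).* Let $\eta(s)>0$ be given with $\eta(s)\to0$ as $s\searrow0$. We construct bounded data on the unit disc with $g(s)\ge\eta(s)s^2$ for small $s$. We may assume $\eta(s)\ge s$.

Choose $\chi\in C_c^\infty(1,2)$ such that $t^2-\chi(t)$ has exactly two zeros in $[1,2]$, both simple. Choose radii with $r_1\le\frac14$, $0<r_{k+1}\le r_k/2$, and $\eta\le k^{-2}$ on $(0,r_k)$. Then

$$\varphi:=(1-|x|^2)\Big(|x|^2-\sum_{k\ge1}r_k^2\,\chi(|x|/r_k)\Big)$$

belongs to $W^{2,\infty}(\Omega)$. By scaling, each annulus $\{r_k<|x|<2r_k\}$ contributes at most $C\varepsilon$ to $|\{|\varphi|\le\varepsilon\}|$. The annuli with $r_k^2\le\varepsilon$ have total area at most $4\pi\varepsilon$, and the complement of all annuli contributes at most $C\varepsilon$.

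Take $\varepsilon:=2s\eta(s)\ge s^2$ and $N:=\#\{k:r_k>s\}$. Then $\eta(s)\le N^{-2}$, and $N\to\infty$ as $s\searrow0$. For small $s$ we obtain

$$|\{|\varphi|\le\varepsilon\}|\le C\varepsilon(1+N)\le2Cs\,(1+N)N^{-2}\le s/4 .$$

By (2.6), $g(s)\ge\eta(s)s^2$. Here $\Sigma$ consists of infinitely many circles and the origin, where $\nabla\varphi=0$.

*Example 3 (three dimensions).* Let $F\subset(-1,1)$ be compact and nowhere dense, with positive length. Choose $h\in C^\infty(\mathbb R)$ with $h\le1$ and $h(t)=-1$ for $|t|\ge2$, such that $h|_{[-1,1]}$ is nonnegative with zero set $F$. On $\Omega:=B_4\subset\mathbb R^3$ let

$$\psi:=x_1^2+x_2^2-h(x_3),\qquad\varphi:=(16-|x|^2)\,\psi .$$

Every horizontal section of $\{|\psi|\le\varepsilon\}$ has area at most $2\pi\varepsilon$. Moreover, $|\varphi|\ge|\psi|$ in $B_3$, and $\psi\ge1$ outside $B_3$. So (1.2) and (1.3) hold, with bounded data and a smooth adjoint state. Nevertheless, $\{(0,0)\}\times F$ is contained in $\Sigma$, and $\nabla\varphi$ vanishes there.

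## 4. Domains with corners.

Throughout this section, $A=-\Delta$. We write $w:=G1$ for the torsion function of $\Omega$ and set $V(\varepsilon):=|\{w\le\varepsilon\}|$.

### 4.1. The best growth for bounded data.

Let $\Omega$ be a Lipschitz polygon in $\mathbb R^2$ with smallest interior angle $\theta$, or a rectangular box in $\mathbb R^3$, in which case we put $\theta:=\pi/2$. For small $s>0$, define

$$\Lambda(s):=\begin{cases}1&\text{if }\theta>\pi/2,\\ \log\log(1/s)&\text{if }\theta=\pi/2,\\ \log(1/s)&\text{if }\theta<\pi/2.\end{cases}$$

**THEOREM 4.1.** *For these domains and $A=-\Delta$, the following statements hold:*

1. *For all bounded data and all $\bar u\in\mathcal U_{\rm ad}$, there are $c,C>0$ such that, for small $s$ and $\varepsilon$,*
$$g(s)\le\frac{Cs^2}{\Lambda(s)}\qquad\text{and}\qquad|\{|\bar\varphi|\le\varepsilon\}|\ge c\,\varepsilon\Lambda(\varepsilon).$$
*In particular,* (1.2) *and* (1.3) *fail if $\theta\le\pi/2$.*
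2. *There is a tracking problem with bounded data whose solution satisfies $g(s)\ge cs^2/\Lambda(s)$ for small $s$.*

The proof reduces to the behavior of $V$. The corner expansions in the next lemma are classical [13], but we derive them since we need two-sided bounds up to the boundary.

**LEMMA 4.2.** *For small $\varepsilon$ we have $V(\varepsilon)\asymp\varepsilon\Lambda(\varepsilon)$.*

*Proof.* First, let $\Omega$ be a polygon. Near any boundary point it is a sector $\{z=re^{i\vartheta}:0<\vartheta<\theta_0\}$, where $\theta_0=\pi$ on the edges. Put $\lambda:=\pi/\theta_0$ and

$$P:=\begin{cases}\dfrac{r^2\sin\vartheta\,\sin(\theta_0-\vartheta)}{2\cos\theta_0}&\text{if }\cos\theta_0\ne0,\\[3mm] -\dfrac{r^2\sin^2\vartheta}2-\dfrac{\operatorname{Im}(z^2\log z)}{2\theta_0}&\text{if }\cos\theta_0=0.\end{cases}$$

Then $-\Delta P=1$, and $P$ vanishes on both sides of the sector. In the second case,

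$$P=\frac1{2\theta_0}\,r^2\log(1/r)\sin2\vartheta+O(r^2)\sin\lambda\vartheta .$$

The function $w-P$ is harmonic, continuous up to the vertex, and zero on the sides. Schwarz reflection in the variable $\zeta=z^\lambda$ gives

$$w=P+(c_0+o(1))\,r^\lambda\sin\lambda\vartheta\qquad\text{as }r\to0,\text{ uniformly in }\vartheta .$$

If $\theta_0\le\pi/2$, then $P$ is the leading term. If $\theta_0>\pi/2$, then $P=o(r^\lambda)\sin\lambda\vartheta$ and $c_0>0$. Indeed, $w$ dominates the positive harmonic function with the same boundary values on a truncated sector, and Hopf's lemma applies to that function in the variable $\zeta$. Consequently, for $r$ below some small $r_0$,

$$w\asymp m(r)\sin\lambda\vartheta,\qquad m(r):=\begin{cases}r^\lambda&\text{if }\theta_0>\pi/2,\\ r^2\log(1/r)&\text{if }\theta_0=\pi/2,\\ r^2&\text{if }\theta_0<\pi/2.\end{cases}$$

The contribution of this sector to $V(\varepsilon)$ is comparable to $\int_0^{r_0}r\min\{1,\varepsilon/m(r)\}\,dr$. If $\theta_0>\pi/2$, then $\lambda<2$ and the integral is of order $\varepsilon$. Otherwise it equals

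$$O(\varepsilon)+\varepsilon\int_{\sqrt\varepsilon}^{r_0}\frac{r\,dr}{m(r)} .$$

This has the order $\varepsilon\log\log(1/\varepsilon)$ for $\theta_0=\pi/2$ and $\varepsilon\log(1/\varepsilon)$ for $\theta_0<\pi/2$. Covering $\Gamma$ by finitely many such neighborhoods proves the claim.

Now let $\Omega=I_1\times I_2\times I_3$. The torsion function of $I_1\times I_2$ dominates $w$, which gives the lower bound for $V$. For the upper bound we write

$$w(x)=\int_0^\infty h_1(t,x_1)\,h_2(t,x_2)\,h_3(t,x_3)\,dt,$$

where $h_i$ solves the heat equation on $I_i$ with initial value $1$ and zero boundary values. Let $d_i:=\operatorname{dist}(x_i,\partial I_i)$. For bounded $t$, comparison with the first eigenmode of a subinterval of length comparable to $\sqrt t$ shows $h_i\ge c\min\{1,d_i/\sqrt t\}$.

It suffices to treat the region $d_1\le d_2\le d_3$. Integration over $d_2^2<t<4d_3^2$ gives

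$$w\ge c\,d_1d_2\,\big(1+\log(d_3/d_2)\big).$$

The part with $d_2\le\sqrt\varepsilon$ has measure $O(\varepsilon)$. In the remaining part, for fixed $d_3$, the section of $\{w\le\varepsilon\}$ has area at most

$$C\varepsilon\int_{\sqrt\varepsilon}^{d_3}\frac{dt}{t\,(1+\log(d_3/t))}\le C\varepsilon\log\log(1/\varepsilon).$$

Integration in $d_3$ completes the proof. □

*Proof of Theorem 4.1.* If $\varepsilon=ks/\Lambda(s)$ with a fixed $k>0$, then $\Lambda(\varepsilon)/\Lambda(s)\to1$ as $s\searrow0$. Hence $V(\varepsilon)\asymp ks$ for small $s$, with constants independent of $k$.

(1) For large $k$ we can choose $S\subset\{w\le\varepsilon\}$ with $|S|=s/\delta$. From (2.4) with $q=1$ we obtain

$$g(s)\le C\delta\|G\chi_S\|_1=C\delta\int_Sw\,dx\le C\varepsilon s=\frac{Cks^2}{\Lambda(s)} .$$

The second estimate follows from Lemma 4.2, since $|\bar\varphi|\le Cw$ by the comparison principle.

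(2) We apply Lemma 2.5 with $\varphi=w$ and take $k$ so small that $V(\varepsilon)\le s/4$. □

On convex polygons we can now complete the description of the switching set.

**COROLLARY 4.3.** *Let $\Omega$ be a convex polygon and $A=-\Delta$. Suppose that the data are bounded and that* (1.3) *holds. Then all angles of $\Omega$ are obtuse, and $\Sigma$ is a finite, possibly empty, union of disjoint $C^1$ Jordan curves in $\Omega$.*

*Proof.* The angles are obtuse by Theorem 4.1. In view of Theorem 3.1, it remains to show that $\bar\Sigma$ contains no vertex.

At a vertex we have $\lambda\in(1,2)$, in the notation of Lemma 4.2. The odd extension of $\psi(\zeta):=\bar\varphi(\zeta^{1/\lambda})$ satisfies $|\Delta\psi|\le C|\zeta|^{-\kappa}$ with $\kappa=2-2/\lambda\in(0,1)$. By (3.1), $\psi=(c_0+O(|\zeta|^{1-\kappa}))\operatorname{Im}\zeta$ for some $c_0\in\mathbb R$. In other words,

$$\bar\varphi=\big(c_0r^\lambda+O(r^2)\big)\sin\lambda\vartheta .$$

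If $c_0=0$, the computation in Lemma 4.2 with $m(r)=r^2$ shows that $\Omega$ is thick at the vertex. This contradicts Proposition 2.4(2). Hence $c_0\ne0$, and $\bar\varphi$ has a strict sign in $\Omega$ near the vertex. □

### 4.2. A domain on which no data give quadratic growth.

As Example 1 suggests, unbounded data can compensate for a single right angle. They cannot compensate for sufficiently many small ones.

**THEOREM 4.4.** *Let $A=-\Delta$.*

1. *There is a bounded domain $\Omega_0\subset\mathbb R^2$, locally the epigraph of functions with Lipschitz constant $1$, with the following property. If $\Omega=\Omega_0$ or $\Omega=\Omega_0\times(0,1)$, then* (1.2) *and* (1.3) *fail for all data satisfying* (A1)–(A3) *and all $\bar u\in\mathcal U_{\rm ad}$.*
2. *If $\Omega\subset\mathbb R^2$ is locally the epigraph of functions with Lipschitz constants less than $1$, then* (1.2) *and* (1.3) *hold for a tracking problem with bounded data.*

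*Proof.* (1) For $k\ge1$ put $\ell_k:=2^{-8^k}$ and $\eta_k:=2^{-5^k}$. Define $b(t):=\operatorname{dist}(t,2\ell_k\mathbb Z)$ for $t\in[2^{-k},2^{1-k}]$, and $b:=0$ outside $(0,1]$. This function has Lipschitz constant $1$. We set

$$\Omega_0:=\{x:-1<x_1<2,\ -1<x_2<b(x_1)\}.$$

It suffices to find sets $S_k\subset\Omega$ with $0<|S_k|\to0$ and

$$\|G\chi_{S_k}\|_q=o(|S_k|^2)\qquad\text{for every }q<\infty. \tag{4.1}$$

Indeed, (2.4) then shows that both $J(\bar u+v_{S_k})-J(\bar u)$ and $\int_{S_k}|\bar\varphi|\,dx$ are $o(|S_k|^2)$. The first fact excludes (1.3). The second excludes (1.2), because (1.2) with $\varepsilon=|S|/(2K)$ gives $\int_S|\bar\varphi|\,dx\ge|S|^2/(4K)$ for every measurable $S$.

By the comparison principle, (4.1) passes from $S_k\subset\Omega_0$ to $S_k\times(0,1)\subset\Omega_0\times(0,1)$. So let $\Omega=\Omega_0$.

We begin with a single corner. Let $D:=\{\xi\in B_1:\xi_1,\xi_2>0\}$ and

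$$E_\eta:=\{\xi\in D:|\xi|<\tfrac14,\ \xi_1\xi_2<\eta\}.$$

For small $\eta$ we have $|E_\eta|\ge c\eta\log(1/\eta)$. For $|x|=\frac12$, the Green function $G_D(x,\cdot)$ is harmonic and uniformly bounded in $D\cap B_{3/8}$, and it extends oddly across both axes. Hence $G_D(x,\xi)\le C\xi_1\xi_2$ for $|\xi|\le\frac14$. The solution $z_\eta\in H_0^1(D)$ of $-\Delta z_\eta=\chi_{E_\eta}$ therefore satisfies

$$z_\eta\le C\eta|E_\eta|\ \text{ on }D\cap\partial B_{1/2},\qquad z_\eta\le\tfrac14\ \text{ in }D. \tag{4.2}$$

Let $h$ be the harmonic measure of the circular arc of $\partial D$. Then $\tau:=\sup_{D\cap\partial B_{1/2}}h<1$.

Now fix a large $k$, and write $\ell=\ell_k$ and $\eta=\eta_k$. Over $[2^{-k},2^{1-k}]$, the graph of $b$ has $N:=2^{-k-1}/\ell$ peaks $x^1,\dots,x^N$. The sets $D_j:=\Omega\cap B_\ell(x^j)$ are disjoint and congruent to $\ell D$. Let $S_k$ be the union of the corresponding copies of $\ell E_\eta$. Then

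$$|S_k|=2^{-k-1}\ell\,|E_\eta|,\qquad\Big|\bigcup_jD_j\Big|\le\ell .$$

Set $z:=G\chi_{S_k}$, and let $H$ be the maximum of $z$ on $\bar\Omega\setminus\bigcup_jB_{\ell/2}(x^j)$. By the maximum principle, $H$ is attained on one of the arcs $\Omega\cap\partial B_{\ell/2}(x^j)$. In each $D_j$, after rescaling to $D$, comparison gives $z\le\ell^2z_\eta+Hh$. From (4.2) we infer

$$H\le C\ell^2\eta|E_\eta|+\tau H .$$

Thus $z\le C\ell^2\eta|E_\eta|$ outside the sets $D_j$, and $z\le C\ell^2$ inside them. The constants do not depend on $k$. It follows that

$$\frac{\|z\|_q}{|S_k|^2}\le C4^k\Big(\frac{\eta}{|E_\eta|}+\frac{\ell^{1/q}}{|E_\eta|^2}\Big)\le C4^k\Big(5^{-k}+2^{\,2\cdot5^k-8^k/q}\Big)\longrightarrow0 .$$

This proves (4.1).

(2) By Lemma 2.5 with $\varphi=w$, it suffices to show $V(\varepsilon)\le C\varepsilon$. Near $x_0\in\Gamma$, after a rotation, $\Omega$ coincides with the epigraph of a function on $\mathbb R$ with Lipschitz constant $l<1$. By [14, section 1], there is a conformal map $F$ of the upper half-plane onto this epigraph that extends to a homeomorphism of the closures and satisfies

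$$|\arg F'|\le\arctan l<\pi/4 .$$

We may assume $F(0)=x_0$. The harmonic function $U:=\operatorname{Re}\big((F')^2\big)$ satisfies $U\ge c|F'|^2>0$. A positive harmonic function dominates the Poisson integral of its values on a horizontal line. Therefore

$$\int_{-1}^1|F'(\xi+it)|^2\,d\xi\le C\,U(i(1+t))\le C\qquad\text{for }0<t<1 .$$

The function $w\circ F$ is positive and superharmonic in a half-disc centered at $0$. Hence $w(F(\zeta))\ge c\operatorname{Im}\zeta$ in a smaller half-disc. For small $\varepsilon$, the part of $\{w\le\varepsilon\}$ near $x_0$ thus has area at most

$$\int_0^{\varepsilon/c}\!\int_{-1}^1|F'(\xi+it)|^2\,d\xi\,dt\le C\varepsilon .$$

The claim follows from the compactness of $\Gamma$. □

## 5. Conclusions and outlook.

For planar problems with bounded data and Lipschitz coefficients, no weakening of the hypotheses of [3] can give quadratic growth in $L^1(\Omega)$ at a control with a degenerate switching point. For the Laplacian, the domain alone can rule out quadratic growth, and on polygons and boxes we have found the exact rate that remains possible for bounded data.

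The boundary results use the Dirichlet condition and the fact that the control can vary up to $\Gamma$. They do not apply if $\alpha=\beta$ near $\Gamma$, and they do not restrict growth measured in the state as in [2, 11].

Example 3 shows that degenerate switching points are compatible with quadratic growth in three dimensions. We have not determined which singularities can occur there.
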